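\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}

\title{Universality of iterated Kriging, with converses to\\ its variational and Gaussian interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Kriging update formulae let one assimilate observations singly or in batches without solving the Kriging system anew \cite{emery,cg}. Chevalier and Ginsbourger \cite{cg} showed that the batch formulae must involve the conditional covariances between the new observations. As long as data are only added, the final predictor does not depend on their order. However, designs cease to be nested when a predictor is transferred to a new grid, or when old sites are dropped to save memory, as in sparse online methods \cite{csato}. One is then Kriging a Kriging predictor. Such a step cannot increase the native (reproducing kernel) norm, and it is natural to ask which other constraints it obeys.

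In this paper we prove that, for most covariances in use, there are none. \emph{Every linear operator of norm at most one on the native space is a strong limit of products of Kriging operators.} This holds for all continuous non-constant isotropic covariances on $\R^d$, $d\ge2$, however rough. It also holds, in any dimension, for all non-degenerate covariances smoother than that of Brownian motion. In the Mat\'ern family it fails exactly when $d=1$ and $\nu\le1/2$. The effect is produced by the conditional covariances restored in \cite{cg}.

The theorem gives converses to the two classical interpretations of Kriging. The first interpretation is that Kriging minimizes the native norm among interpolants \cite{kw}. We show that the only lower semicontinuous penalties it minimizes are the nondecreasing functions of that norm. The known converses to the representer theorem \cite{amp,ds} assume minimality for data given by \emph{arbitrary} continuous linear functionals. Ours needs only point values.

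The second interpretation, used in the proofs of \cite{cg}, is that Kriging is the conditional expectation of a Gaussian field. We show that an integrable isotropic field on $\R^d$, $d\ge2$, whose regressions on point values are linear is a scale mixture of Gaussian fields, unless it is constant in space. No variance is assumed to exist, so the result covers the stable fields whose linear prediction is studied in \cite{kss}. Hardin \cite{hardin} obtained such a conclusion from linearity of the regressions on \emph{all linear combinations} of the values. The characterizations based on point values in \cite{bryc,bw} assume second moments and prescribe the conditional variances. Asymptotic optimality of Kriging for non-Gaussian fields is a different question, for which see \cite{ba}.

Products of freely chosen projections are known to be very flexible \cite{oikhberg,kp}. Three devices below come from quantum mechanics: dragging a vector by many close projections \cite{av}, obtaining rotations from closed loops \cite{ap,zr}, and compressing a generator by repeated projection \cite{burgarth}. The difficulty here is that only spans of point evaluations are available. For rough covariances, dragging a point in small steps destroys the information it carries.

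\section{Iterated Kriging for non-nested designs}

\subsection{Notations and formulae}

Let $D\subset\R^d$ be open and connected. Let $C$ be a continuous covariance on $D$ which is \emph{non-degenerate}: its matrix at any finite family of distinct sites is invertible. A \emph{design} is a finite subset of $D$. We use the following notations:
\begin{itemize}
\item $H$ is the real reproducing kernel Hilbert space of $C$, and $k_x=C(\cdot,x)$. We write $(u\otimes v)f=\langle f,v\rangle u$ and $u\wedge v=u\otimes v-v\otimes u$.
\item For $A\subset D$, $H_A$ is the closed span of $\{k_x:x\in A\}$, and $P_A$ is the orthogonal projection onto $H_A$.
\item For a design $S=\{x_1,\dots,x_n\}$, $P_Sf=\sum_jf(x_j)\lambda_j$ is the Simple Kriging mean based on the values of $f$ on $S$. The weight functions $\lambda_j\in H_S$ satisfy $\lambda_j(x_i)=\delta_{ij}$.
\item $\sigma_T$ is the Kriging covariance given a design $T$. For $x\notin T$, $u_T(x)=\sigma_T(\cdot,x)/\sqrt{\sigma_T(x,x)}$ is the unit vector along $k_x-P_Tk_x$.
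\item $\alpha_T(x,y)\in[0,\pi]$ is the angle between $u_T(x)$ and $u_T(y)$. Its cosine is the conditional correlation between the two sites.
\item $\K$ is the closure, in the strong operator topology, of the set of finite products $P_{S_m}\cdots P_{S_1}$, where the $S_j$ are designs.
\end{itemize}
Multiplication is strongly continuous on contractions, so $\K$ is stable under products. It contains every $P_A$, as one sees by exhausting a countable dense subset of $A$.

For one new site, the update formula reads
\begin{equation}\label{update}
P_{T\cup\{x\}}=P_T+u_T(x)\otimes u_T(x).
\end{equation}
We call \emph{slide from $x$ to $x'$ given $T$} the operator
\[
M_T(x',x)=P_T+u_T(x')\otimes u_T(x).
\]
It fixes $H_T$ and maps $H_{T\cup\{x\}}$ isometrically onto $H_{T\cup\{x'\}}$. Slides compose according to $M_T(x'',x')M_T(x',x)=M_T(x'',x)$.

For a batch of two new sites $p,q$, let $E(p,q)$ be the plane $H_{T\cup\{p,q\}}\ominus H_T$. We give it the polar coordinates in which $u_T(p)$ has angle $0$ and $u_T(q)$ has angle $\alpha_T(p,q)\in(0,\pi)$.

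\begin{prop}[Moving one site, and moving two]\label{move}\
\begin{enumerate}
\item[(i)] Let $x(t)$, $0\le t\le1$, be a path with $k_{x(t)}\notin H_T$ and $\|k_{x(t)}-k_{x(t')}\|^2=o(|t-t'|)$ uniformly. Then, in operator norm,
\[
P_{T\cup\{x(1)\}}\cdots P_{T\cup\{x(1/N)\}}P_{T\cup\{x(0)\}}\longrightarrow M_T(x(1),x(0))\qquad(N\to\infty).
\]
\item[(ii)] The slide from $q$ to $q'$ given $T\cup\{p\}$ maps $E(p,q)$ onto $E(p,q')$ and preserves polar coordinates. The slide from $p$ to $p'$ given $T\cup\{q\}$ maps $E(p,q)$ onto $E(p',q)$, preserves the radius, and adds $\alpha_T(p',q)-\alpha_T(p,q)$ to the angle.
\end{enumerate}
\end{prop}

\noindent
The proposition applies to any family of vectors $k_x$ in a real Hilbert space, provided that the vectors present at any one moment are linearly independent. We shall use this in Section~\ref{rough}.

\begin{proof}
(i) Put $u_j=u_T(x(j/N))$. By Eq.~\eqref{update}, the product equals
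\[
P_T+\Big(\prod_{j=1}^N\langle u_j,u_{j-1}\rangle\Big)\,u_N\otimes u_0 .
\]
The distance from $k_{x(t)}$ to $H_T$ is bounded below along the path. Hence $\langle u_j,u_{j-1}\rangle=1-\frac12\|u_j-u_{j-1}\|^2=1-o(1/N)$ uniformly in $j$, and the scalar factor tends to $1$.

(ii) The first slide fixes $u_T(p)$, of angle $0$. It sends $u_{T\cup\{p\}}(q)$ to $u_{T\cup\{p\}}(q')$, and both have angle $\pi/2$. The second slide fixes $u_T(q)$, whose angle changes from $\alpha_T(p,q)$ to $\alpha_T(p',q)$. It sends $u_{T\cup\{q\}}(p)$, of angle $\alpha_T(p,q)-\pi/2$, to $u_{T\cup\{q\}}(p')$, of angle $\alpha_T(p',q)-\pi/2$.
\end{proof}

In particular, the four slides $(p,q)\to(p',q)\to(p',q')\to(p,q')\to(p,q)$ fix $H_T$ and rotate $E(p,q)$ by the angle
\begin{equation}\label{loop}
\Theta=\alpha_T(p',q)+\alpha_T(p,q')-\alpha_T(p,q)-\alpha_T(p',q').
\end{equation}
If the conditional covariance matrices of these batches were diagonal, all four angles would equal $\pi/2$ and $\Theta$ would vanish. The rotation is thus due to the off-diagonal terms discussed in \cite{cg}.

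\subsection{An example with two sites}\label{example}

Take $D=\R$, $C(x,y)=(1+(x-y)^2)^{-1/2}$ and $T=\emptyset$, so that $\alpha_T(x,y)=\arctan|x-y|$. Start with the values $(1,1)$ at the sites $(0,3)$. Move the sites along the loop
\[
(0,3)\to(1,3)\to(1,2)\to(0,2)\to(0,3)
\]
in small steps, each time using the current predictor to supply the data at the new position. As the step size tends to zero, the predictor keeps its norm and turns by
\[
\Theta=2\arctan2-\arctan3-\arctan1\approx10.3^\circ .
\]
After $17$ loops the values at $(0,3)$ are about $(-1.06,-0.94)$. The data have changed sign, although every step was an interpolation.

Nothing of the kind can happen for the Brownian covariance $\min(x,y)$ used as an example in \cite{cg}. There Kriging is piecewise linear interpolation, and positive data stay positive. We return to this contrast in Section~\ref{back}.

\subsection{Universality of iterated Kriging}

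We call $C$ \emph{universal} if $\K$ is the set of all linear operators on $H$ of norm at most one. This means that for any such operator $L$, any $f_1,\dots,f_r\in H$ and any $\varepsilon>0$, there are designs $S_1,\dots,S_m$ with
\[
\|P_{S_m}\cdots P_{S_1}f_i-Lf_i\|<\varepsilon,\qquad i=1,\dots,r .
\]

\begin{thm}[Universality]\label{main}
The covariance $C$ is universal in each of the following cases:
\begin{enumerate}
\item[(A)] $D=\R^d$, $d\ge2$, and $C(x,y)$ depends only on $|x-y|$;
\item[(B)] $d\ge1$, and $C(x,x)+C(y,y)-2C(x,y)=o(|x-y|)$ as $|x-y|\to0$, uniformly on compact subsets of $D$.
\end{enumerate}
\end{thm}

\noindent
In case (A), every non-constant continuous covariance is non-degenerate \cite{sun}. Case (B) requires no stationarity. Universality is unaffected by a homeomorphic change of variables, so geometric anisotropy is also covered.

Taking $L$ of rank one shows that iterated Kriging brings any $f$ arbitrarily close to any $g$ with $\|g\|\le\|f\|$. The proof of the theorem starts with a reduction to slides.

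\begin{prop}[Slides suffice]\label{suffice}
Suppose that $M_T(x',x)\in\K$ for every design $T$ and all $x,x'$ in the same connected component of $D\setminus T$. Then $C$ is universal.
\end{prop}

\begin{proof}
\emph{Rotations of a plane.} Let $p\ne q$ lie in one component of $D\setminus T$. Join them by a simple arc in $D\setminus T$, and let $c$ be an interior point of the arc. Take $p'$ on the arc between $p$ and $c$, and $q'$ between $c$ and $q$, both different from $c$. The four slides leading to Eq.~\eqref{loop} then belong to $\K$. As $(p',q')$ moves from $(p,q)$ towards $(c,c)$, the angle $\Theta$ varies continuously from $0$ to the limit
\begin{equation}\label{defect}
\alpha_T(p,c)+\alpha_T(c,q)-\alpha_T(p,q)>0 .
\end{equation}
This is the triangle inequality on the sphere. It is strict because $u_T(p),u_T(c),u_T(q)$ are linearly independent. We thus obtain all small positive rotations of $E(p,q)$, with $H_T$ fixed, and by composition all rotations.

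\emph{Rotations of $H_S$.} Let $S=\{x_1,\dots,x_n\}$, $n\ge2$, listed in increasing order if $d=1$. The set of $R\in SO(H_S)$ with $RP_S\in\K$ is a closed subsemigroup of a compact group, hence a closed subgroup. Let $\mathfrak g$ be its Lie algebra. For $T=S\setminus\{x_j,x_{j+1}\}$, the sites $x_j,x_{j+1}$ lie in one component of $D\setminus T$, and $E(x_j,x_{j+1})$ is spanned by $\lambda_j,\lambda_{j+1}$. So $\lambda_j\wedge\lambda_{j+1}\in\mathfrak g$.

Let $V_j=\operatorname{span}(\lambda_1,\dots,\lambda_j)$ and assume $\mathfrak{so}(V_j)\subset\mathfrak g$, which is true for $j=2$. Write $\lambda_{j+1}=v+z$ with $v\in V_j$ and $0\ne z\perp V_j$. Then $\lambda_j\wedge z\in\mathfrak g$. Conjugating by $SO(V_j)$ gives $v'\wedge z\in\mathfrak g$ for all $v'\in V_j$, so that $\mathfrak{so}(V_{j+1})\subset\mathfrak g$. By induction, $RP_S\in\K$ for every $R\in SO(H_S)$.

\emph{Contractions.} A contraction $L$ is the strong limit of its compressions $B=P_SLP_S$ as $S$ increases to a dense set. Fix $S$, view $B$ as a matrix in an orthonormal basis of $H_S$, and choose $S'\supset S$ with $|S'|=2|S|+1$. For one choice of sign, the orthogonal matrix
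\[
R=\begin{pmatrix}B&(I-BB^\top)^{1/2}&0\\(I-B^\top B)^{1/2}&-B^\top&0\\0&0&\pm1\end{pmatrix}
\]
defines an element of $SO(H_{S'})$. Hence $B=P_S(RP_{S'})P_S\in\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} in case (B)]
Two points in one component of $D\setminus T$ are joined by a polygonal path in $D\setminus T$. Proposition~\ref{move}(i) applies to this path, and Proposition~\ref{suffice} concludes.
\end{proof}

\subsection{The case of rough isotropic covariances}\label{rough}

For a covariance such as $e^{-|x-y|}$, Proposition~\ref{move}(i) does not apply to moving points. We shall move whole hyperplanes instead. At each frequency along the hyperplanes, the covariance in the normal direction is smoother than the Brownian one, a gain of regularity familiar from Matheron's \emph{mont\'ee} \cite{matheron}. Loops of hyperplanes then give rotations whose angles are positive and bounded uniformly in the frequency. This is what allows us to return to finite designs.

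The one-dimensional covariances that arise may be degenerate, so we first need a general position statement. Let $\mu$ be a finite measure on $\R$, and put $e_t(\tau)=e^{it\tau}$. Call a finite set $\Lambda\subset\R$ \emph{free} for $\mu$ if, for every $t\notin\Lambda$, the functions $e_s$, $s\in\Lambda\cup\{t\}$, are linearly independent in $L^2(\mu)$. Subsets and translates of free sets are free. If $\mu\ne0$ has a density, every finite set is free, so the next proposition can be skipped when $C$ has a spectral density.

\begin{prop}[General position]\label{free}
Suppose that the support of $\mu$ is infinite and is not contained in an arithmetic progression. Then $\{t_1,\dots,t_n\}$ is free for almost every $\mathbf t\in\R^n$.
\end{prop}

\begin{proof}
Choose distinct $\tau_1,\dots,\tau_{2n}$ in the support, and let $v(t)=(e^{it\tau_l})_{l\le2n}$. The function
\[
W(\mathbf t)=\det\big(v(t_1),v'(t_1),\dots,v(t_n),v'(t_n)\big)
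\]
is analytic. As $\mathbf t\to0$, the ratio $W(\mathbf t)/\prod_{j<l}(t_l-t_j)^4$ tends to a nonzero multiple of the Vandermonde determinant $\det(v(0),v'(0),\dots,v^{(2n-1)}(0))\neq0$. So $W\ne0$ almost everywhere.

Suppose that $W(\mathbf t)\ne0$ and that $\mathbf t$ is not free. Then $e_t=\sum_jc_je_{t_j}$ on the support of $\mu$, for some $t\notin\{t_1,\dots,t_n\}$ and $c\in\mathbb C^n$. At least two of the $c_j$ are nonzero, since otherwise the support would lie in an arithmetic progression. Say $c_1c_2\ne0$. Because $W(\mathbf t)\neq0$, the differential of $\sum_jc_jv(t_j)-v(t)$ with respect to $(c,t_1,t_2)$ is injective. By the implicit function theorem, on nearby solutions $(t_1,t_2)$ is a smooth function of $(t,t_3,\dots,t_n)$. The vectors $\mathbf t$ in question are therefore covered by countably many smooth images of open subsets of $\R^{n-1}$, and form a null set.
\end{proof}

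\begin{proof}[Proof of Theorem~\ref{main} in case (A)]
Let $w$ be the spectral measure of $C$, and $F$ its image under $\omega\mapsto|\omega|$. If $F$ has bounded support, then $C$ is smooth and case (B) applies. We assume that the support of $F$ is unbounded.

Fix $x\ne x'$, and choose orthonormal coordinates on $\R\times\R^{d-1}$ in which $x=(a,y)$ and $x'=(b,y)$ with $a<b$. In Steps 1 to 4 we show that
\begin{equation}\label{slab}
M_T(x',x)\in\K\quad\text{for every design $T$ disjoint from the slab }[a,b]\times\R^{d-1}.
\end{equation}

\emph{Step 1: decomposition into fibres.} Identify $k_z$ with the function $\omega\mapsto e^{i\omega\cdot z}$. The complexification of $H$ is then $L^2(w)$. Write $\omega=(\tau,\xi)\in\R\times\R^{d-1}$. The measure $w$ is a mixture of uniform measures on spheres. Writing each hemisphere as a graph over $\xi$ gives
\[
w=F(\{0\})\delta_0+w_\xi(d\tau)\,d\xi,\qquad
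w_\xi=c_d\int_{\rho>|\xi|}\rho^{2-d}\,
\frac{\delta_{\sqrt{\rho^2-|\xi|^2}}+\delta_{-\sqrt{\rho^2-|\xi|^2}}}{\sqrt{\rho^2-|\xi|^2}}\,F(d\rho),
\]
where $1/c_d$ is the area of the unit sphere. For almost every $\xi$, the measure $w_\xi$ is finite and symmetric, and since $d\ge2$,
\begin{equation}\label{moment}
\int|\tau|\,w_\xi(d\tau)=2c_d\int_{\rho>|\xi|}\rho^{2-d}F(d\rho)<\infty .
\end{equation}
So in the fibre $L^2(w_\xi)$, the inner product $\langle e_t,e_{t'}\rangle$ is a real, even, continuously differentiable function of $t-t'$. In particular $\|e_t-e_{t'}\|^2=o(|t-t'|)$. The fibre is the complexification of the real closed span of the $e_t$, and Proposition~\ref{move} is available in it.

Let $\Lambda'\subset\R$ be finite and nonempty. By uniqueness of the Fourier transform in $\xi$, a function $h\in L^2(w)$ is orthogonal to all $k_z$, $z\in\Lambda'\times\R^{d-1}$, if and only if $F(\{0\})h(0)=0$ and $h(\cdot,\xi)\perp e_t$ for all $t\in\Lambda'$ and almost all $\xi$. Hence $P_{\Lambda'\times\R^{d-1}}\in\K$ acts in each fibre as the projection onto $\operatorname{span}\{e_t:t\in\Lambda'\}$. It acts as the identity on the possible atom at $\omega=0$, which plays no further role. By dominated convergence, contractions acting fibrewise converge strongly as soon as they converge in almost every fibre.

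\emph{Step 2: generic positions.} Pick $\rho_1<\rho_2<\cdots\to\infty$ in the support of $F$. The support of $w_\xi$ contains the points $\pm\tau_j$, where $\tau_j=(\rho_j^2-|\xi|^2)^{1/2}$ and $\rho_j>|\xi|$. Except for countably many values of $|\xi|$, the ratios $\tau_{j+1}/\tau_j$ are irrational. So Proposition~\ref{free} applies to almost every $w_\xi$.

Let $\Lambda$ be the set of first coordinates of $T$. Let $\Gamma$ be the set of $c\in(a,b)$ such that $\Lambda\cup\{a,c\}$ and $\Lambda\cup\{b,c\}$ are free for almost every $w_\xi$. Freeness is a Borel condition on Gram determinants. Since it is invariant under translation, Proposition~\ref{free} remains true when one coordinate is fixed at $a$ or at $b$. By Fubini's theorem, $\Gamma$ has full measure in $(a,b)$ for almost every design $T$ of a given size. As $M_T(x',x)$ is continuous in $T$ and $\K$ is closed, it suffices to prove \eqref{slab} for such $T$.

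\emph{Step 3: a bounded generator.} Keep hyperplanes fixed at the positions $\Lambda$, and place two movable ones at $a$ and $b$. Let $A=(\Lambda\cup\{a,b\})\times\R^{d-1}$. In the fibre $\xi$, denote by $\alpha_\xi$ and $E_\xi$ the angles and planes given $\Lambda$. Suppose that one movable hyperplane rests at a position in $\Gamma\cup\{a,b\}$, while the other moves in $[a,b]$ without meeting it. By freeness, Proposition~\ref{move}(i) applies in almost every fibre. So the operator which performs the corresponding slide in every fibre belongs to $\K$.

Take $a'<c<b'$ in $\Gamma$, and let $B\subset(a,a')$ be a finite union of intervals with endpoints in $\Gamma$. Consider the following loop. The first hyperplane advances from $a$ to $a'$. The second one rests at $b$ while the first crosses $B$, and at $b'$ otherwise; the first pauses whenever the second changes position. The first hyperplane then returns to $a$ with the second at $b'$, and finally the second returns to $b$. By Proposition~\ref{move}(ii), this loop fixes the $e_t$, $t\in\Lambda$, and rotates $E_\xi(a,b)$ by
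\begin{equation}\label{comb}
\int_B\frac{\partial}{\partial t}\big[\alpha_\xi(t,b)-\alpha_\xi(t,b')\big]\,dt .
\end{equation}
The integrand is continuous on $[a,a']$. Indeed, the conditional correlations involved are continuously differentiable by Step 1, and lie in $(-1,1)$ by freeness.

Fix $s\in(0,1)$. Choose a sequence of sets $B$ whose indicators converge weakly to the constant $s$ on $[a,a']$: take a fraction $s$ of each of $N$ equal subintervals, and perturb the endpoints into $\Gamma$. For almost every $\xi$, the angle \eqref{comb} tends to
\[
s\big[\alpha_\xi(a',b)+\alpha_\xi(a,b')-\alpha_\xi(a,b)-\alpha_\xi(a',b')\big].
\]
Next let $a'$ and $b'$ tend to $c$ along sequences in $\Gamma$. The angle tends to $s\Delta(\xi)$, where
\[
\Delta(\xi)=\alpha_\xi(a,c)+\alpha_\xi(c,b)-\alpha_\xi(a,b).
\]
Since $\Lambda\cup\{a,c\}$ is free, the residuals at $a,c,b$ are linearly independent. As in Eq.~\eqref{defect}, we get $0<\Delta(\xi)<2\pi$ almost everywhere.

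Let $J_\xi$ be the quarter-turn of $E_\xi(a,b)$, extended by zero on its orthogonal complement. Let $Q$ act as $\Delta(\xi)J_\xi$ in the fibre $\xi$, and as zero on the atom. Then $Q$ is skew-adjoint, $\|Q\|\le2\pi$, and we have shown that
\[
e^{sQ}P_A\in\K\qquad(0<s<1).
\]
In particular $Q$, the derivative of this family at $s=0$, preserves the real space $H$.

\emph{Step 4: return to a finite design.} Let $S=T\cup\{x,x'\}\subset A$. Since $Q$ is bounded, we have for every $s>0$
\[
\big(P_S\,e^{sQ/N}P_A\,P_S\big)^N\longrightarrow\exp(sP_SQP_S)\,P_S\qquad(N\to\infty),
\]
so the limit belongs to $\K$. The skew-adjoint operator $P_SQP_S$ vanishes on $H_T$, because $J_\xi e_t=0$ for $t\in\Lambda$. It is therefore a multiple of the quarter-turn of the plane $E(x,x')=H_S\ominus H_T$.

This multiple is not zero. In the fibre $\xi$ we have $k_x=e^{i\xi\cdot y}e_a$ and $k_{x'}=e^{i\xi\cdot y}e_b$, with the same phase. If $r_\xi(t)$ denotes the distance from $e_t$ to $\operatorname{span}\{e_{t'}:t'\in\Lambda\}$, then
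\[
\langle Qk_x,k_{x'}\rangle=\int\Delta(\xi)\,r_\xi(a)\,r_\xi(b)\,\sin\alpha_\xi(a,b)\,d\xi>0 .
\]
Hence $RP_S\in\K$ for every rotation $R$ of $E(x,x')$, extended by the identity on $H_T$. Choosing $R$ with $Ru_T(x)=u_T(x')$ gives $M_T(x',x)=RP_SP_{T\cup\{x\}}\in\K$. This proves \eqref{slab}.

\emph{Step 5: arbitrary slides.} Now let $T$ be any design and $z\notin T$. Choose a basis of $\R^d$ none of whose vectors is orthogonal to a difference $z'-z$ with $z'\in T$. Any two points close enough to $z$ are joined by at most $d$ short segments parallel to these vectors, and the slabs of these segments miss $T$. By \eqref{slab} and composition, the slide between the two points belongs to $\K$. Since $\R^d\setminus T$ is connected, every slide given $T$ belongs to $\K$, and Proposition~\ref{suffice} concludes.
\end{proof}

\subsection{Converses to the variational and Gaussian interpretations}

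A penalty $\Omega:H\to\R\cup\{+\infty\}$ has the \emph{representer property} if, for every design $S$ and all data on $S$, the minimum of $\Omega$ over the interpolants is attained at a linear combination of the $k_x$, $x\in S$.

\begin{cor}[Converse of the representer theorem for point data]\label{rep}
Let $C$ be universal. A lower semicontinuous penalty has the representer property if and only if it is a nondecreasing function of $\|f\|$.
\end{cor}

\begin{proof}
The only element of $H_S$ which agrees with $f$ on $S$ is $P_Sf$. So the property says that $\Omega(P_Sf)\le\Omega(f)$ for all $f$ and $S$, which holds for nondecreasing functions of the norm. Conversely, iteration and lower semicontinuity give $\Omega(Lf)\le\Omega(f)$ for all $L\in\K$. By universality, $\Omega(g)\le\Omega(f)$ whenever $\|g\|\le\|f\|$.
\end{proof}

The same argument shows that a continuous norm on $H$ in which all products of Kriging operators are uniformly bounded must be equivalent to the native norm.

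We turn to random fields, and write $Z_S$ for the vector of values of $Z$ on $S$.

\begin{cor}[Fields for which Kriging is the conditional expectation]\label{mix}
Let $C$ be universal, and let $Z$ be a field on $D$ with $\esp|Z(x)|<\infty$ for all $x$. The identity
\begin{equation}\label{exact}
\esp[Z(x)\mid Z_S]=\sum_{j}\lambda_j(x)Z(x_j)
\end{equation}
holds for all $x$ and all nonempty designs $S$ if and only if $Z$ has the finite-dimensional distributions of $\sqrt V\,G$. Here $G$ is a centered Gaussian field with covariance $C$, and $V\ge0$ is an independent random variable with $\esp\sqrt V<\infty$.
\end{cor}

\begin{proof}
Sufficiency follows by conditioning on $V$. For necessity, put $Z(h)=\sum_ia_iZ(y_i)$ when $h=\sum_ia_ik_{y_i}$ is a finite sum. Eq.~\eqref{exact} says that $\esp[Z(h)\mid Z_S]=Z(P_Sh)$. By Jensen's inequality,
\[
\esp|Z(P_Sh)-c|\le\esp|Z(h)-c|\qquad\text{for all }c\in\R .
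\]
Let $g,h\in H_S$ have equal norms. Choose finite products $\Pi_N$ of Kriging operators with $\Pi_Nh\to g$. Then $P_S\Pi_Nh\to g$ in the finite-dimensional space $H_S$, so $Z(P_S\Pi_Nh)\to Z(g)$ in $L^1$. It follows that $\esp|Z(g)-c|\le\esp|Z(h)-c|$ for all $c$, and exchanging $g$ and $h$ gives equality. These expectations determine the distribution, so $Z(g)$ and $Z(h)$ have the same law.

Thus $\esp e^{iZ(h)}=\phi(\|h\|)$ for a continuous function $\phi$ with $\phi(0)=1$, and $\phi(\|\cdot\|)$ is positive definite on Euclidean spaces of every dimension. By Schoenberg's theorem \cite{schoenberg}, such a function has the form $\phi(r)=\esp e^{-Vr^2/2}$ with $V\ge0$. Integrability of $Z$ gives $\esp\sqrt V<\infty$.
\end{proof}

For isotropic fields, we need not suppose that the regression coefficients come from a covariance.

\begin{cor}[Linear regressions without second moments]\label{iso}
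Let $Z$ be an integrable field on $\R^d$, $d\ge2$, continuous in probability, whose law is invariant under translations and rotations. Assume that $\mathbb P(Z(x)\ne Z(y))>0$ for some $x,y$. Then $\esp[Z(x)\mid Z_S]$ is an affine function of $Z_S$ for all $x$ and all designs $S$ if and only if $Z$ has the finite-dimensional distributions of $m+\sqrt V\,G$. Here $m$ is a constant, $G$ is a centered stationary isotropic Gaussian field, and $V$ is as in Corollary~\ref{mix}.
\end{cor}

\noindent
In particular, among such fields, a symmetric stable one of index in $(1,2)$ has linear regressions only if it is sub-Gaussian.

\begin{proof}
Only necessity needs a proof. We normalize so that $\esp Z(x)=0$ and $\esp|Z(x)|=1$; the regressions are then linear. Define
\[
C(x,y)=\esp\big[Z(y)\operatorname{sgn}Z(x)\big].
\]
By invariance, this depends only on $|x-y|$. It is continuous, because the $Z(y)$ are identically distributed and continuous in probability, hence continuous in $L^1$.

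Let $\Lc$ be the linear span of the $Z(x)$ in $L^1$, and $\Lc_S$ that of $Z_S$. As $C$ is symmetric, the formula $[Z(x),Z(y)]=C(x,y)$ extends to a well-defined symmetric bilinear form on $\Lc$, with $[Z(x),Y]=\esp[Y\operatorname{sgn}Z(x)]$. For $Y\in\Lc$, the variable $\esp[Y\mid Z_S]$ lies in $\Lc_S$ by assumption, and $Y-\esp[Y\mid Z_S]$ is orthogonal to $\Lc_S$ for this form.

We show by induction on $|S|$ that the form is positive definite on $\Lc_S$. This holds for one site, since $C(x,x)=1$. Let $S=T\cup\{x,y\}$ with $|S|=|T|+2$. We may assume that the components of $Z_S$ are linearly independent, since otherwise $\Lc_S$ is the span of a smaller design. Choose $X\in\Lc_{T\cup\{x\}}$ and $Y\in\Lc_{T\cup\{y\}}$ orthogonal to $\Lc_T$, with $[X,X]=[Y,Y]=1$, and put $r=[X,Y]$. Then
\[
\esp[Y\mid Z_{T\cup\{x\}}]=rX,\qquad\esp[X\mid Z_{T\cup\{y\}}]=rY .
\]
Taking $L^1$ norms gives $|r|\le1$. If $|r|=1$, Jensen's inequality for the strictly convex function $\sqrt{1+z^2}$ applies in both directions and is therefore an equality. This forces $Y=rX$, contrary to linear independence. So $|r|<1$, which completes the induction.

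Hence $C$ is a continuous isotropic covariance. It is not constant, since $Z(x)-Z(y)\ne0$ in $\Lc$ for some $x,y$. It is therefore non-degenerate \cite{sun}, and universal by Theorem~\ref{main}. The orthogonality relations above are its Kriging equations, so Eq.~\eqref{exact} holds and Corollary~\ref{mix} applies.
\end{proof}

\subsection{Interpretation on the Brownian example}\label{back}

For $C(x,y)=\min(x,y)$ on $(0,\infty)$ we have $\|k_x-k_y\|^2=|x-y|$, which just misses condition (B). With $T=\emptyset$, moving a site forward from $x$ to $x'$ multiplies the norm by $\sqrt{x/x'}$, however small the steps. In the Mat\'ern family on the line, Brownian regularity is the exact threshold.

\begin{prop}[The Mat\'ern family]
The covariance on $\R^d$ with spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$, $\nu>0$, is universal if and only if $d\ge2$ or $\nu>1/2$.
\end{prop}

\begin{proof}
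Case (A) covers $d\ge2$, and case (B) covers $\nu>1/2$. Let $d=1$ and $s=\nu+1/2\le1$. Up to a constant, $\|f\|^2=\int(1+\omega^2)^s|\hat f(\omega)|^2d\omega$. For $s=1$ this is a multiple of $\int(f^2+f'^2)$. For $s<1$, the identity
\[
(1+\omega^2)^s=1+\kappa_s\int_0^\infty(1-e^{-v\omega^2})\,e^{-v}v^{-1-s}\,dv,\qquad\kappa_s>0,
\]
shows that it is a multiple of $\int f^2+\iint(f(x+h)-f(x))^2j(h)\,dh\,dx$ for some $j\ge0$. In both cases, clipping $f$ to an interval containing $0$ does not increase its norm. Since $P_Sf$ is the unique interpolant of least norm,
\[
\min(0,\min_Sf)\le P_Sf\le\max(0,\max_Sf).
\]
So every element of $\K$ preserves nonnegative functions, and $-I\notin\K$.
\end{proof}

In these exceptional cases $\Omega(f)=\sup f$ has the representer property, although it takes different values at $k_x$ and $-k_x$. So Corollary~\ref{rep} does not hold for all covariances. Corollary~\ref{iso} also fails on the line. For the stationary $\pm1$-valued process which changes sign at Poisson times, each regression is an odd function of at most two signs, hence linear. See \cite{my,bw} for non-Gaussian processes whose regressions are those of Brownian motion. In the plane, the gain of regularity in Eq.~\eqref{moment} removes all such isotropic exceptions.

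\section{Conclusion}

We have shown that, for isotropic covariances in dimension at least two and for covariances smoother than the Brownian one, iterated Kriging is constrained by the native norm and by nothing else. The conditional covariances in the batch update formulae turn closed loops of designs into rotations, and these rotations, together with the projections, generate all contractions. As a result, point observations alone force the native norm in the variational interpretation of Kriging. They also force Gaussian scale mixtures in its probabilistic interpretation, even among fields of infinite variance.

The theorem concerns suitably chosen sequences of designs, and we have not bounded their length. Our proof does not cover general rough covariances without isotropy, rough isotropic covariances restricted to a bounded domain, or co-Kriging. We do not know whether every continuous non-degenerate covariance on a domain of dimension at least two is universal.

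\begin{thebibliography}{99}\small

\bibitem{av} Y. Aharonov and M. Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D} 21, 1980.

\bibitem{ap} J. Anandan and A. Pines. Non-Abelian geometric phase from incomplete quantum measurements. \emph{Phys. Lett. A} 141, 1989.

\bibitem{amp} A. Argyriou, C. A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. \emph{J. Mach. Learn. Res.} 10, 2009.

\bibitem{ba} M. Bevilacqua and H. Araya. Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115, 2026.

\bibitem{bryc} W. Bryc. \emph{The Normal Distribution: Characterizations with Applications}. Lecture Notes in Statistics 100, Springer, 1995.

\bibitem{bw} W. Bryc and J. Weso{\l}owski. Conditional moments of $q$-Meixner processes. \emph{Probab. Theory Related Fields} 131, 2005.

\bibitem{burgarth} D. Burgarth, P. Facchi, V. Giovannetti, H. Nakazato, S. Pascazio and K. Yuasa. Exponential rise of dynamical complexity in quantum computing through projections. \emph{Nature Communications} 5, 2014.

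\bibitem{cg} C. Chevalier and D. Ginsbourger. Corrected Kriging update formulae for batch-sequential data assimilation. arXiv preprint, March 2012.

\bibitem{csato} L. Csat\'o and M. Opper. Sparse on-line Gaussian processes. \emph{Neural Computation} 14, 2002.

\bibitem{ds} F. Dinuzzo and B. Sch\"olkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. \emph{Advances in Neural Information Processing Systems} 25, 2012.

\bibitem{emery} X. Emery. The kriging update equations and their application to the selection of neighboring data. \emph{Computational Geosciences} 13, 2009.

\bibitem{hardin} C. D. Hardin. On the linearity of regression. \emph{Z. Wahrsch. Verw. Gebiete} 61, 1982.

\bibitem{kss} W. Karcher, E. Shmileva and E. Spodarev. Extrapolation of stable random fields. arXiv:1107.1654, 2011.

\bibitem{kw} G. S. Kimeldorf and G. Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. \emph{Ann. Math. Statist.} 41, 1970.

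\bibitem{kp} E. Kopeck\'a and A. Paszkiewicz. Strange products of projections. \emph{Israel J. Math.} 219, 2017.

\bibitem{my} R. Mansuy and M. Yor. Harnesses, L\'evy bridges and Monsieur Jourdain. \emph{Stochastic Process. Appl.} 115, 2005.

\bibitem{matheron} G. Matheron. \emph{Les variables r\'egionalis\'ees et leur estimation}. Masson, 1965.

\bibitem{oikhberg} T. Oikhberg. Products of orthogonal projections. \emph{Proc. Amer. Math. Soc.} 127, 1999.

\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.

\bibitem{sun} X. Sun. Conditionally positive definite functions and their application to multivariate interpolations. \emph{J. Approx. Theory} 74, 1993.

\bibitem{zr} P. Zanardi and M. Rasetti. Holonomic quantum computation. \emph{Phys. Lett. A} 264, 1999.

\end{thebibliography}

\end{document}
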